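# Iteration Complexity of Gaussian–Bernoulli Secure State Estimation: Polynomial and Exponential Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian–Bernoulli secure (GBS) estimator of Chen et al. identifies attacked measurements by a local search over binary indicators. For its default zero tolerance, the known iteration bound is exponential in the window length $N$. We ask whether an attacker can actually make the search this slow. For a scalar state, the answer depends on how the indicators are assigned. If every scalar sensor has its own indicator and the peak signal-to-noise ratio of the model is below $2+2\sqrt2$, the search stops after $O(N^3)$ iterations on all data. If two or more outputs share one indicator, then for every scalar-state model with nonzero dynamics and output matrix, suitable bounded data force $2^{\Omega(N)}$ iterations. The two-sensor example of Chen et al. falls under both results. We also give a stable two-dimensional model with one scalar sensor that admits $2^{\Omega(\sqrt N)}$ iterations at every signal-to-noise ratio. All results assume exact arithmetic.

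## 1 Introduction

Cyber-physical systems act on state estimates computed from networked sensors. A compromised sensor can corrupt such an estimate. When the running time of the estimator depends on the data, it can also delay the estimate.

Innovation-based detectors [2] have a fixed cost per measurement. Methods that reconsider past data include sensor-subset search [3], sparse-offset smoothing [4], and sum-of-squares relaxations [5]. The GBS estimator [1] attaches a binary indicator to each measurement and improves the indicators and the trajectory by local search. Its iteration bound [1, Theorem 3] counts the masks that the search might visit, and can reach $2^\nu-1$ for $\nu$ indicators. That bound does not tell us whether long runs exist.

Exponential runs are known for other local searches, including weighted maximum cut [6], valued constraints of small treewidth [7, 8], and planar $k$-means [9]. We borrow their idea of chaining gadgets at decreasing scales. Here, however, the couplings between measurements come from a fixed time-invariant model, and the attacker chooses only the data. Our upper bound adapts the no-passing principle for driven ferromagnetic systems [10, 11]. In the GBS search a flip also changes the posterior covariance, and the principle can fail. Exact algorithms for quadratic problems with indicators are given in [12, 13], but they do not bound the length of a local search. We know of no earlier polynomial upper bound or superpolynomial lower bound for the default GBS search.

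The main contributions are as follows.

1. For a scalar state with separate indicators and signal-to-noise ratio below $2+2\sqrt2$, we prove a cubic iteration bound for arbitrary data. A modified search is polynomial at every signal-to-noise ratio when $|A|\le1$.
2. For every scalar-state model with $A\ne0$, $C\ne0$, and at least two outputs sharing an indicator, we construct bounded data that force $2^{\Omega(N)}$ iterations. The worst case of the bound in [1] is therefore attained up to the constant in the exponent.
3. We show by example that separate indicators and a low signal-to-noise ratio do not give a polynomial bound in state dimension two.

Section 2 recalls Gaussian smoothing, and Section 3 states the problem. Sections 4–6 give the three results. Section 7 applies them to the models of [1], and Section 8 concludes. Longer proofs are in the Appendix.

**Notation:** We write $\|x\|_S^2=x^\top Sx$. The symbol $\triangle$ denotes symmetric difference, and $e_t$ is a coordinate vector.

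## 2 Gaussian Smoothing with Partial Observations

Consider the model
$$x_{t+1}=Ax_t+w_t,\qquad y_i=C_ix_{t_i}+v_i,\quad i=1,\dots,\nu,$$
on the window $[0,N]$, with $x_t\in\mathbb R^n$. The variables $x_0,w_t,v_i$ are independent centered Gaussians with covariances $P_0,Q,R_i\succ0$. A *reading* $y_i$ is a block of outputs that is retained or rejected as a unit. Readings are listed chronologically.

For a retained set $\mathcal O$ and a trajectory $X$, put
$$\mathcal L_{\mathcal O}(X)=\|x_0\|^2_{P_0^{-1}}+\sum_{t=1}^N\|x_t-Ax_{t-1}\|^2_{Q^{-1}}+\sum_{i\in\mathcal O}\|y_i-C_ix_{t_i}\|^2_{R_i^{-1}}.$$
Its minimizer $\hat X_{\mathcal O}$ is the conditional mean, and
$$\mathcal L_{\mathcal O}(X)=\mathcal L_{\mathcal O}(\hat X_{\mathcal O})+\|X-\hat X_{\mathcal O}\|_{B_{\mathcal O}}^2,\tag{1}$$
where $B_{\mathcal O}^{-1}$ is the conditional covariance. The minimum is the sum of the squared standardized innovations of the retained readings, taken in any order.

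For a scalar reading with $R_i=1$, let $S_i\ge1$ be its conditional variance given the readings in $\mathcal O\setminus\{i\}$. Let $z_i$ be the corresponding standardized innovation. Its residual at $\hat X_{\mathcal O}$ is
$$r_i=\begin{cases}z_i/\sqrt{S_i},&i\in\mathcal O,\\ z_i\sqrt{S_i},&i\notin\mathcal O.\end{cases}\tag{2}$$
These identities hold for arbitrary data. The Gaussian model only supplies their coefficients.

## 3 Problem Formulation

### 3.1 The GBS Search

For a penalty $\alpha>0$, the estimator of [1] decreases
$$J(\mathcal O)=\mathcal L_{\mathcal O}(\hat X_{\mathcal O})+\alpha(\nu-|\mathcal O|).$$
The gain from flipping reading $i$ is $h_i=J(\mathcal O)-J(\mathcal O\triangle\{i\})$. Let $d_i$ be the squared $R_i^{-1}$-norm of its residual at $\hat X_{\mathcal O}$, and put
$$\mathcal U=\{i:d_i<\alpha\}\cup\{i\in\mathcal O:d_i=\alpha\}.$$

**Algorithm 1 (GBS search [1], tolerance $\varepsilon\ge0$).**

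1. *Initial gate.* Run the Kalman filter from mean zero, skipping each reading whose prediction residual has squared $R_i^{-1}$-norm above $\alpha$. Let $\mathcal O$ consist of the readings used.
2. *Batch step.* If $J(\mathcal O)-J(\mathcal U)>\varepsilon$, replace $\mathcal O$ by $\mathcal U$ and repeat step 2.
3. *Scan step.* Otherwise flip the first reading with $h_i>\varepsilon$ and return to step 2. Stop if there is none.

We use the default $\varepsilon=0$ unless stated otherwise. The search terminates because $J$ strictly decreases.

Call a reading *stable* if $h_i\le0$, and *consistent* if $i\notin\mathcal U\triangle\mathcal O$. For scalar readings, $h_i=z_i^2-\alpha$ when $i\in\mathcal O$, and $h_i=\alpha-z_i^2$ otherwise. By (2), a stable scalar reading is consistent.

Two further facts will be used. First, (1) gives
$$J(\mathcal O)-J(\mathcal U)=\sum_{i\in\mathcal U\triangle\mathcal O}|d_i-\alpha|+\|\hat X_{\mathcal U}-\hat X_{\mathcal O}\|_{B_{\mathcal U}}^2.\tag{3}$$
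Hence, at $\varepsilon=0$, a scan step occurs only when all readings are consistent. Second, each innovation accepted by the initial gate contributes at most $\alpha$ to the cost. The initial cost therefore satisfies
$$J_0\le\alpha\nu.\tag{4}$$

### 3.2 Problem of Interest

The model in [1] uses one *shared* indicator for the output vector at each time. Its scalar-state experiments use a *separate* indicator for each sensor and time. We consider both conventions.

**Problem 1.** Fix the time-invariant model and $\alpha$. How large can the number $K$ of accepted steps of Algorithm 1 be, over all data on $[0,N]$?

## 4 Search with Separate Indicators: A Polynomial Bound

In this section $n=1$, and there are $M$ scalar sensors with gains $C_\ell\ne0$ and noise variances $R_\ell$. Thus $\nu=M(N+1)$. The arguments apply to any fixed scan order. Put $b=\sqrt\alpha$.

If $A<0$, replace $x_t$ by $(-1)^tx_t$. After rescaling the readings and changing their signs, we may assume $A\ge0$, $R_i=1$, and $C_i=c_i>0$. The off-diagonal entries of $B_{\mathcal O}\succ0$ are then nonpositive. A Neumann series shows that $B_{\mathcal O}^{-1}$ is entrywise nonnegative, so all conditional correlations between readings are nonnegative.

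### 4.1 Monotone Cascades

We classify unstable readings by the direction in which their flip moves the estimate.

| | rejected | retained |
|---|---|---|
| *up-unstable* | $0\le z_i<b$ | $z_i<-b$ |
| *down-unstable* | $-b<z_i\le0$ | $z_i>b$ |

A flip is *tame* if every reading that is rejected both before and after it keeps a nonzero residual of the same sign.

**Lemma 1 (No passing).** *A tame flip of an up-unstable reading creates no down-unstable reading. The same holds with the directions exchanged.*

The proof is in Appendix A.

**Lemma 2.** *A sequence of consecutive tame scan steps has length at most $\nu(\nu+1)$.*

*Proof.* Call a step a record if its index exceeds all earlier indices in the sequence. Consider a record at index $k$, say an up flip. All smaller indices were stable before it, and $k$ is stable after it. By Lemma 1, no index at most $k$ is now down-unstable. By induction, all flips before the next record are up flips.

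During these steps a reading can be added and then dropped. Once dropped it has a negative residual, and tameness prevents another up flip. The record and the steps before the next record therefore number at most $2k$. Summing over $k\le\nu$ proves the claim. $\square$

### 4.2 Convergence Analysis

Define the signal-to-noise ratio $s$ and two related constants by
$$s=\max_{t\le N,\ \ell}\frac{C_\ell^2\operatorname{Var}(x_t)}{R_\ell},\qquad \theta=\frac{s}{\sqrt{1+s}},$$
$$s_0=\frac{\min_\ell C_\ell^2/R_\ell}{\max(P_0^{-1},Q^{-1})+A^2/Q+\sum_\ell C_\ell^2/R_\ell}.$$
The condition $s<2+2\sqrt2$ is equivalent to $\theta<2$. Under it, put
$$\delta=\tfrac{\alpha}{5}\min\{2-\theta,\ s_0\}.$$
Call a step *small* if it decreases $J$ by less than $\delta$.

**Lemma 3.** *Suppose $s<2+2\sqrt2$.*

*(a) A small scan step that is followed by a scan step is tame.*

*(b) A small step is never followed by a small batch step.*

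The proof is in Appendix B.

**Theorem 1 (Cubic bound).** *For a scalar state with separate indicators and $s<2+2\sqrt2$, all data satisfy*
$$K\le\Big(1+\frac{5\nu}{\min\{2-\theta,s_0\}}\Big)(\nu^2+\nu+3).$$
*In particular, $K=O(N^3)$ for a fixed model with $\sup_Ns<2+2\sqrt2$.*

*Proof.* By (4), at most $\alpha\nu/\delta$ steps are not small. They separate at most $1+\alpha\nu/\delta$ runs of small steps. By Lemma 3, every step of such a run, except possibly the first and last, is a tame scan step. By Lemma 2, each run has length at most $\nu^2+\nu+2$. $\square$

A change to the search removes the restriction on $s$. The *guarded search* starts from the initial gate and has no batch steps. It flips any reading with $h_i>\alpha/(2\sqrt{1+s})$ if one exists, and otherwise takes a scan step.

**Proposition 1.** *For a scalar state with separate indicators, the guarded search takes at most $(1+2\nu\sqrt{1+s})(\nu^2+\nu+2)$ steps. For a fixed model with $|A|\le1$, this is $O(N^{7/2})$.*

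The proof is in Appendix A.

## 5 Search with a Shared Indicator: An Exponential Lower Bound

Now let $n=1$, with one reading $y_t=Cx_t+v_t\in\mathbb R^m$ at each time.

**Theorem 2 (Exponential runs).** *Fix any such model with $m\ge2$, $A\ne0$, and $C\ne0$, and fix $\alpha>0$. There are an integer $L$ and $\varepsilon_0\in(0,1)$ with the following property. For every $d\ge1$ and $N\ge(3d+4)L$, there are data with $\|y_t\|^2_{R^{-1}}\le2\alpha$ such that*
$$K\ge2^d\qquad\text{for every tolerance }0\le\varepsilon\le\varepsilon_0^d.$$

Thus the worst case at zero tolerance is $2^{\Theta(N)}$. For $0<\varepsilon\le\varepsilon_0$, a window of length $O(\log(1/\varepsilon))$ can require $\frac12\varepsilon^{-c}$ steps, where $c=\log2/\log(1/\varepsilon_0)$. The rest of this section proves the theorem.

### 5.1 Thresholds Chosen by the Attacker

After whitening and rotating the outputs and rescaling the state, we have $R=I$ and $C=(1,0,\dots,0)^\top$. Alternating signs if necessary, assume $A=a>0$. For $0<b_t^2\le\alpha$, choose
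$$y_t=\big(\xi_t,\ \sqrt{\alpha-b_t^2},\ 0,\dots,0\big)^\top.$$
Then
$$\|y_t-Cx\|^2-\alpha=(\xi_t-x)^2-b_t^2.$$
Algorithm 1 therefore runs as if it had scalar readings $\xi_t$ with individual penalties $b_t^2$. We work with this scalar problem.

The *active* times are $T_j=N-jL$, for $1\le j\le3(d+1)$. A larger $j$ means an earlier time, which is scanned first. All other times form the *background*, where $\xi_t=0$ and $b_t^2=\alpha$. We consider sets that retain the whole background, and verify below that the search visits only such sets.

Throughout this section, $o(1)$ refers to $L\to\infty$, uniformly in $N$, $d$, $j$, and the retained set.

**Lemma 4.** *There are constants $p,f>0$, depending only on the model, such that:*

*(a) The variance of $x_{T_j}$, given the background and any set of other active readings, is $p+o(1)$.*

*(b) Given the background, $(x_{T_j})_j$ is a centered Gauss–Markov chain with $\mathbb E[x_{T_{j+1}}\mid x_{T_j}]=g_jx_{T_j}$, where $f^L\le g_j\le g$ and $g=o(1)$.*

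The proof is in Appendix C.

### 5.2 One-Way Coupling

Put $\kappa=p/(1+p)$ and $\omega=\sqrt{1+p}>1$. Define scales $W_1=\kappa\sqrt\alpha/2$ and $W_{j+1}=g_jW_j$, and write
$$\xi_{T_j}=W_j\eta_j,\qquad b_{T_j}=W_j\beta_j/\omega.$$
*Stage* $k\in\{0,\dots,d\}$ consists of the indices $3k+1,3k+2,3k+3$. We will choose $0\le\eta_j\le\Lambda^k/\kappa$ in stage $k$, where $\Lambda>1$ is fixed before $L$. Take $L$ large enough that $g\Lambda\le1/2$.

Let $\sigma_j=1$ if active reading $j$ is retained, and $\sigma_j=0$ otherwise. Let $W_ju_j$ be the mean of $x_{T_j}$ given the background and the retained active readings of smaller index. The Kalman filter along the chain gives
$$u_1=0,\qquad u_{j+1}=u_j+\sigma_j\kappa_j(\eta_j-u_j),\qquad\kappa_j=\kappa+o(1).\tag{5}$$
In particular, $0\le u_j\le\max_{l<j}\eta_l$ for $j>1$. We call $u_j$ the *input* of reading $j$.

Let $W_j\bar u_j$ be the mean after also conditioning on the retained readings of larger index. Before this conditioning, those readings have means $W_lu_j$ and covariance matrix at least $I$. Their covariances with $x_{T_j}$ are $(p+o(1))W_l/W_j$. Hence, for $j$ in stage $k$,
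$$|\bar u_j-u_j|\le(p+o(1))\Big(\sum_{l\ge1}g^{2l}\Big)^{1/2}\Big(\sum_{l\ge1}(g\Lambda)^{2l}\Big)^{1/2}\frac{\Lambda^k}{\kappa}=o(1)\Lambda^k.\tag{6}$$

Put $E_j=|\eta_j-\bar u_j|/\beta_j$. By (2) and Lemma 4(a), the following rules hold up to $o(1)$ errors in their cutoffs:

- Retaining reading $j$ gives a lower cost than rejecting it exactly when $E_j<1$.
- A rejected reading is inconsistent exactly when $E_j<1/\omega$.
- A retained reading is inconsistent exactly when $E_j>\omega$.

### 5.3 A Stage That Doubles the Number of Flips

Fix $0<\gamma<(1-1/\omega)/2$, and let $\chi>0$ be small. Put
$$\mu=1-\kappa(\tfrac12-\gamma),\qquad\mu'=\mu-(1-\kappa),\qquad\vartheta=\mu+\kappa\chi/2.$$
In units of $\Lambda^k$, the three pairs $(\eta_j,\beta_j)$ of stage $k$ are
$$\Big(\frac1\kappa,\ \frac1\kappa-\frac\vartheta\Lambda\Big),\qquad\Big(\frac12+\gamma,\ \frac12\Big),\qquad\big(\mu+\chi,\ \chi\sqrt\omega\big).$$
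The first reading is the *switch* of the stage. For switch $0$ only, take $\beta_1=1/\kappa+1/\Lambda$, so that it always prefers retention.

The *state* of a stage is its triple of values $\sigma_j$. Its *output* is $u_{3k+4}/\Lambda^k$. For the moment, set the switch's input to zero and drop all $o(1)$ terms. Recursion (5) then gives the following values, in units of $\Lambda^k$.

| State | Inputs of readings 2, 3 | Unstable among readings 2, 3 | Output |
|---|---|---|---|
| 000 | $0,\ 0$ | none | $0$ |
| 100 | $1,\ 1$ | 2 | $1$ |
| 110 | $1,\ \mu$ | 3 | $\mu$ |
| 111 | $1,\ \mu$ | none | $\mu+\kappa\chi$ |
| 011 | $0,\ \mu'$ | 2, 3 | $\mu+\kappa\chi-(1-\kappa)^2$ |
| 010 | $0,\ \mu'$ | 2 | $\mu'$ |

To check the third column, note that reading 2 has $E=1+2\gamma\in(1,\omega)$ at input $0$, and $E=1-2\gamma\in(1/\omega,1)$ at input $1$. Reading 3 has $E=\omega^{-1/2}\in(1/\omega,1)$ at input $\mu$. For small $\chi$, it has $E>\omega$ at inputs $0$, $1$, and $\mu'$.

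For small $\chi$, the output is above $\vartheta$ in states 100 and 111 and below $\vartheta$ in the other four. If the output is $U$, the next switch has
$$E=\frac{\Lambda/\kappa-U}{\Lambda/\kappa-\vartheta}.$$
This is below $1$ exactly when $U>\vartheta$. For large $\Lambda$, every switch, including switch $0$, has $E\in(1/\omega,\omega)$.

We now restore the neglected terms. The actual input of a switch is at most $1/(\kappa\Lambda)$ in the units of its stage. By (5), it changes the tabulated inputs and outputs by at most that amount. Choose $\chi$ first, then $\Lambda$ large, and finally $L$ large. By (5) and (6), all the strict inequalities above persist, uniformly over the stages.

Consequently, while every stage is in a tabulated state, the third column is correct and:

- **(P1)** Switch $k+1$ prefers retention exactly when stage $k$ is in state 100 or 111.
- **(P2)** The only inconsistent active readings are the third readings of stages in state 011.

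### 5.4 Proof of Theorem 2

*Admissibility and initialization.* Every active reading has $\eta_j/\beta_j>1/\omega$, so $b_{T_j}<\xi_{T_j}$. Moreover,
$$\sum_t\xi_t^2\le\frac{W_1^2}{\kappa^2}\sum_{l\ge0}(g\Lambda)^{2l}\le\frac\alpha3.$$
Thus $b_t^2\le\alpha$ and $\|y_t\|^2\le2\alpha$. The initial filter stays at zero, retains the background, and rejects every active reading. All stages start in state 000.

Evaluating at $X=0$ shows that the minimum of every scalar fitting cost is at most $\alpha/3$. This also bounds $z_t^2$ for each retained background reading. The background therefore stays stable and consistent.

*The cycle.* By (P2), a switch changes only in a scan step. The other two readings of its stage are scanned first, so they must then be stable. The state is therefore 000 or 111. State 011 is left at once by a batch step that drops only its third reading. Hence each stage follows the cycle
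$$000\to100\to110\to111\to011\to010\to000,$$
and every transition except $011\to010$ is a scan step.

*Doubling.* Suppose switch $k<d$ is added. The search cannot stop in state 100 or 110, so the stage proceeds to 111. Switch $k+1$ must be stable whenever stage $k$ makes a scan step, and also at termination.

By (P1), switch $k+1$ is therefore rejected, retained, rejected, and retained at the ends of the visits to 000, 100, 110, and 111, respectively. It is added at least twice for each addition of switch $k$. Switch $0$ is added once, so switch $d$ is added at least $2^d$ times.

*Tolerance.* The inequalities in Section 5.3 have margins independent of $d$. Every positive gain is thus at least a constant times $\min_jW_j^2\ge W_1^2f^{6L(d+1)}$. This exceeds $\varepsilon_0^d$ for a suitable $\varepsilon_0$, so the run is the same for all $\varepsilon\le\varepsilon_0^d$. $\square$

**Remark 1.** Bhathena et al. [12] minimize a positive definite quadratic plus a weighted $\ell_0$ penalty in a quadratic number of arithmetic operations when the graph of its Hessian is a tree. Up to a constant, the measurement costs here are
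$$\min_{o_t}\ (\xi_t-x_t-o_t)^2+b_t^2\mathbf 1_{\{o_t\ne0\}},$$
and the graph is a path with a leaf at each vertex. The global optimum of these instances can therefore be found in $O(N^2)$ operations, while the local search takes exponentially many steps.

## 6 Search with a Two-Dimensional State

Theorem 1 does not extend to $n=2$, even with a single scalar sensor.

**Theorem 3.** *Let $0<a<1$, $s>0$, and $\alpha>0$. Let $A$ be $a$ times the planar rotation by $\pi/6$, and let*
$$C=(1,0),\qquad P_0=sI,\qquad Q=s(1-a^2)I,\qquad R=1.$$
*There is $c>0$ such that, for all large $N$, some data give $K\ge2^{c\sqrt N}$.*

The signal-to-noise ratio of this model is $s$. The rotation allows two readings to respond in the same direction to a later reading while pushing an earlier one in opposite directions. Appendix D gives the proof.

## 7 Examples

The two-sensor model in [1, Section 7.2] has $A=0.8$, $Q=0.5$, $P_0=1$, $C=(0.9,0.8)^\top$, and $R=2I$. Its known input is removed by centering. For every horizon, $s\le0.5625$, $\theta\le0.45$, and $s_0=0.32/4.005$.

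With separate indicators, Theorem 1 gives
$$K\le(1+63\nu)(\nu^2+\nu+3),\qquad\nu=2(N+1).$$
With one indicator for both sensors, Theorem 2 gives data with $K=2^{\Omega(N)}$. Halving the number of binary variables thus changes the worst case from polynomial to exponential.

The twenty-sensor experiment in [1, Section 7.3] has $s=0.55$ on its window, so Theorem 1 covers it as well.

## 8 Conclusion

For a scalar state with separate indicators and $s<2+2\sqrt2$, the GBS search consists of monotone cascades interrupted by a linear number of large decreases. A shared indicator lets the attacker assign a different effective penalty to each reading. Interruptions can then be made exponentially cheap, and the search exponentially long.

Several limitations remain. The lower bounds use the chronological scan, finely tuned data, and an attacker who controls the whole window. They do not describe typical Gaussian data, and a fixed positive tolerance always gives $K\le\alpha\nu/\varepsilon$. We do not know whether the cubic bound is tight, or whether the unmodified scalar search with separate indicators is polynomial at every signal-to-noise ratio.

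## Appendix

### A Proofs of Lemma 1 and Proposition 1

Let $j$ be flipped, and let $i\ne j$. Condition on the readings in $\mathcal O\setminus\{i,j\}$. Let $u,v$ be the standardized innovations of $y_i,y_j$, let $\rho\in[0,1)$ be their correlation, and put $\tau=\sqrt{1-\rho^2}$. Conditioning each reading also on the other gives innovations
$$u'=\frac{u-\rho v}{\tau},\qquad v'=\frac{v-\rho u}{\tau},\qquad\text{so that}\quad u'=\tau u-\rho v'.\tag{7}$$
Adding $j$ changes $z_i$ from $u$ to $u'$, and dropping $j$ does the reverse.

*Proof of Lemma 1.* Reading $j$ is stable after its flip. Suppose $j$ was up-unstable and $i$ was not down-unstable.

If $i$ is retained, then $z_j=v'$ and initially $z_i\le b$.

- If $j$ is added, then $v'\ge0$, so $u'=\tau u-\rho v'\le b$.
- If $j$ is dropped, then $v'<-b$, so $u=(u'+\rho v')/\tau\le b(1-\rho)/\tau\le b$.

If $i$ is rejected, then $z_j=v$. A positive $z_i$ stays positive by tameness. Otherwise $z_i\le-b$ initially.

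- If $j$ is added, then $v\ge0$, so $u'\le-b/\tau\le-b$.
- If $j$ is dropped, then $v<-b$, so $u=\tau u'+\rho v\le-b(\tau+\rho)\le-b$.

In no case does $i$ become down-unstable. Negating the data proves the other direction. $\square$

*Proof of Proposition 1.* Put $\eta=1/(2\sqrt{1+s})$. The quantity $\tau^2$ is a ratio of two conditional variances of $y_i$, both in $[1,1+s]$. Hence $\eta\le\tau/2$.

Consider a scan step at $j$ that is followed by another scan step. All gains are at most $\eta\alpha$ both before and after it. For a reading $i$ that stays rejected,
$$|u|,|u'|\ge b\sqrt{1-\eta},\qquad |v|\le b\sqrt{1+\eta}.$$
If $u$ and $u'$ had opposite signs, (7) would give $|v|\ge|u|+\tau|u'|$. This is impossible, since
$$(1+\tau)^2(1-\eta)\ge(1+\tau)^2(1-\tau/2)\ge1+\tau>1+\eta.$$
The step is therefore tame.

By Lemma 2, a run of scan steps has length at most $\nu^2+\nu+1$. By (4), there are at most $\nu/\eta$ other steps. This gives the bound. Finally, $s=O(N)$ when $|A|\le1$. $\square$

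### B Proof of Lemma 3

Put $\zeta=1-\theta/2\in(0,1)$. Then $\delta\le\zeta\alpha$ and $\delta\le\alpha/5$. We first show that a small step changes every residual by at most $(2-\zeta)b$.

A flip of $j$ changes $\hat X$ by $\pm B_{\mathcal O\setminus\{j\}}^{-1}e_{t_j}c_jz_j/\sqrt{S_j}$. Conditional variances are at most prior variances. By Cauchy–Schwarz, each residual therefore changes by at most
$$\sqrt s\,\sqrt{(S_j-1)/S_j}\,|z_j|\le\theta|z_j|.$$
For a small scan step, $z_j^2\le\alpha+\delta$. The change is then at most $(\theta+\delta/\alpha)b\le(2-\zeta)b$. For a small batch step, (3) bounds the change by $\sqrt{s\delta}\le b$, because $s<5$.

*(a)* All readings are consistent before and after the step. A reading that stays rejected has $|r_i|\ge b$ at both sets. Its residual changes by less than $2b$, so it keeps its sign.

*(b)* Suppose a small step $\mathcal O\to\mathcal O'$ is followed by a small batch step $\mathcal O'\to\mathcal U$. Write $r_i,r_i'$ for the residuals at $\mathcal O,\mathcal O'$.

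Every $i\in\mathcal U\triangle\mathcal O'$ satisfies $|r_i|\le b$ if $i\in\mathcal O'$, and $|r_i|\ge b$ otherwise. If the first step is a batch step, this holds by definition. If it is a scan step, it holds because all readings were consistent at $\mathcal O$, and the flipped reading is consistent at $\mathcal O'$.

Choose a time $t$ at which $\mathcal U$ and $\mathcal O'$ differ. By symmetry, assume the first step increased $\hat x_t$. The residuals at time $t$ then decreased, by at most $(2-\zeta)b$.

- A reading at time $t$ dropped by the batch step has $r_i'<-b$.
- A reading at time $t$ added by the batch step had $r_i\ge b$, so $r_i'\ge-(1-\zeta)b$. By (3), $(r_i')^2>\alpha-\delta\ge(1-\zeta)\alpha$. Hence $r_i'>0$, and also $(r_i')^2>4\alpha/5$.

The normal equations give $B_{\mathcal U}(\hat X_{\mathcal U}-\hat X_{\mathcal O'})=G$, where
$$G_t=\sum_{\text{added at }t}c_ir_i'-\sum_{\text{dropped at }t}c_ir_i'.$$
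Every contribution to $G_t$ is positive, so $G_t^2\ge\frac45\alpha\min_ic_i^2$. By (3) and Cauchy–Schwarz, the batch step decreases $J$ by at least
$$G^\top B_{\mathcal U}^{-1}G\ge\frac{G_t^2}{(B_{\mathcal U})_{tt}}\ge\frac45\alpha s_0>\delta.$$
This contradicts its smallness. $\square$

### C Proof of Lemma 4

Across retained times, the forward prediction variance and the backward information evolve by
$$\varphi(P)=\frac{a^2P}{1+P}+Q,\qquad\psi(H)=\frac{a^2(1+H)}{1+Q(1+H)}.$$
Both maps on $[0,\infty)$ are increasing, concave, bounded, and positive at zero. Each has a unique fixed point, denoted $P_*$ and $H_*$. After one iteration, every orbit lies between the orbits started at zero and at the supremum of the map. Convergence is therefore uniform in the initial value.

An active time has at least $L-1$ consecutive background times on each side. The variance in (a) thus tends uniformly to $p=(P_*^{-1}+H_*)^{-1}$.

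Given the zero background, the trajectory is a centered Gauss–Markov chain. Its backward regression coefficients are the smoother gains
$$F_t=\frac{aP_t^f}{a^2P_t^f+Q},$$
where $P_t^f$ is the filtering variance. These gains lie in $[f,1/a]$ for some $f>0$. Along a background stretch they converge uniformly to
$$\frac{a}{1+P_*}=\sqrt{\varphi'(P_*)}<1.$$
The inequality follows from concavity and $\varphi(0)>0$. Each $g_j$ is the product of the $L$ gains between two active times, which proves (b). $\square$

### D Proof of Theorem 3

Put $b=\sqrt\alpha$ and divide the readings by $\sqrt{1+s}$. They then have unit variance, and their correlation at lag $\ell\ge1$ is
$$\kappa a^\ell\cos(\pi\ell/6),\qquad\kappa=s/(1+s).$$
Let $\rho=\kappa a^2/2$, $\tau=\sqrt{1-\rho^2}$, and $\lambda=a^{12L}$. Asymptotic notation refers to $L\to\infty$ and is uniform in $d$.

*Layout.* Place cells $0,\dots,2d$ backward in time. Even cells contain one reading, called a switch, and odd cells contain a pair. Cell $0$ is at time $N$. For odd $j$, let $T$ be $12jL$ steps before switch $j-1$. The first and second readings of pair $j$ are at $T-1$ and $T+1$. Switch $j+1$ is at $T-12(j+1)L-3$. The cells occupy $O(Ld^2)$ times.

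Give all other readings values with square above $\alpha\nu$. Any set containing one of them has $J>\alpha\nu$. By (3) and (4), none is ever retained or proposed by a batch step.

*Localization.* The readings in the cells will be uniformly bounded. Let $\mathcal E$ be the retained readings outside cell $j$. Their covariance $\Sigma_{\mathcal E}$ is block diagonal by cells, up to an error $O(\lambda)$ in the maximum row-sum norm. Thus $\Sigma_{\mathcal E}^{-1}y_{\mathcal E}$ equals its blockwise value up to $O(\lambda)$ in each entry.

For $j\ge1$, cell $j$ has correlations $O(\lambda^j)$ with cell $j-1$. Its absolute correlations with all other cells sum to $O(\lambda^{j+1})$. Its conditional mean given $\mathcal E$ therefore equals the prediction from cell $j-1$ alone, up to $O(\lambda^{j+1})$. Conditioning changes its covariance by $O(\lambda^{2j})$. Both errors are $o(\lambda^j)$.

For cell $0$, conditioning has effect $O(\lambda)$. Give it the reading $b-\sqrt\lambda$, so that it always prefers retention. Every other switch will also have reading $b+o(1)$.

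*Pairs.* Put $f_1=b\kappa a\sqrt3/2$ and $f_2=b\kappa\sqrt3/(2a)>f_1$. Give pair $j$ the readings
$$b+f_1\lambda^j/2,\qquad(\rho+\tau)b+f_2\lambda^j/2.$$
Let $\sigma\in\{0,1\}$ indicate retention of switch $j-1$. The conditional means of the pair are $\sigma f_1\lambda^j$ and $\sigma f_2\lambda^j$, up to $o(\lambda^j)$.

When the second reading is rejected, the first has
$$z=b+(\tfrac12-\sigma)f_1\lambda^j+o(\lambda^j).$$
When the first is retained, the second has
$$z=b+(\tfrac12-\sigma)\frac{f_2-\rho f_1}{\tau}\lambda^j+o(\lambda^j).$$
In state 00 the second reading is stable, since its innovation tends to $(\rho+\tau)b>b$. In state 11 the first is stable, since its innovation tends to $(\tau-\rho)b\in(-b,b)$.

Improving flips therefore move the pair along $00\to10\to11$ when $\sigma=1$, and along the reverse path when $\sigma=0$.

*Switches.* In states 00, 10, and 11 of pair $j$, the conditional mean of switch $j+1$, divided by $\lambda^{j+1}$, tends respectively to
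$$0,\qquad b\rho,\qquad b\rho-b\rho(a^2+\rho)/\tau.$$
Choose $\vartheta$ below $b\rho$ and above the other two values. Give this switch the reading $b+\vartheta\lambda^{j+1}$. For large $L$, it prefers retention exactly when the pair is in state 10.

*The run.* In the original units, every reading in a cell has square at least $(1+s)\alpha-o(1)$. The initial gate therefore rejects all readings.

Every unstable reading has $|z|=b+o(1)$. Its innovation variance in the original units is at least $(1+s)\tau^2-o(1)$, and $(1+s)\tau^2>1$. By (2), it is consistent. No batch step occurs.

A switch flips only when all earlier readings are stable. After switch $j-1$ flips, pair $j$ must therefore travel from one end of its path to the other before that switch flips again or the search stops. Switch $j+1$ is stable at each flip of the pair and at the end of this period. It is thus rejected, then retained, then rejected, so it flips at least twice.

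Switch $0$ flips once, and hence switch $2d$ flips at least $2^d$ times. Fixing a large $L$ and taking $d$ proportional to $\sqrt N$ completes the proof. $\square$
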